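\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\independent}{\perp\mkern-9.5mu\perp}
\allowdisplaybreaks

\title{\bf Self-Correcting Treatment Policies under\\ Non-Differential Misclassification of a Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a confounder is measured with error, observational data generally do not identify the optimal treatment policy, and conservative policies leave many patients untreated. We ask whether the outcomes produced by using such a policy can remove the ambiguity. We consider a confounder with $k$ levels, one non-differential measurement with $k$ levels and an unknown invertible error matrix, a bounded outcome, and a policy deployed in the population that produced the observational data. We show that if the model is in general position at $k$ covariate values, which excludes only a null set of parameters, then the outcomes of any deterministic policy, together with the observational law, identify the conditional average treatment effect everywhere. This includes the policy that treats nobody. For $k\ge3$, the number $k$ cannot be lowered. We then construct a policy that is updated on its own outcomes, never randomizes, and with high probability never treats a patient whose conditional effect is negative. It requires known bounds on positivity, on conditioning, and on the uniform error $\delta$ of the observational regressions. Under general position and a linear margin condition, its cumulative regret over $T$ patients is $O(\log T\log\log T+T\delta^2)$ on any covariate space. Both terms are unavoidable for procedures with this safety guarantee, and the first remains so even if the confounder and both potential outcomes of all past patients are revealed.
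\end{abstract}

\section{Introduction}\label{sec:intro}

Personalized treatment policies are often learned from records in which an important confounder, such as the severity of a disease, appears only through an error-prone measurement. The conditional average treatment effect (CATE) is then generally not identified. \citet{liu2026} studied this problem for a categorical confounder with a non-differential measurement. They traced the ambiguity to the unknown measurement mechanism, derived bounds and credible intervals for the CATE, and proposed a healthcare regime that treats only when a lower bound is positive.

Such a regime protects patients, but it withholds treatment whenever the bounds contain zero, and a larger observational sample does not remove the underlying ambiguity. The usual remedies are a validation study, a second proxy, or a randomized trial. Each requires data that may be costly or impossible to collect.

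In this paper, we ask whether any of these remedies is needed. A policy is designed in order to be used, and its use produces outcomes. At first sight these outcomes cannot help. A deterministic regime has no treatment overlap, and the regime that treats nobody produces no treated outcome at all. However, a non-differential mechanism is a property of the measuring instrument, so a single matrix governs the confounding bias at every covariate value and in both treatment arms. Comparing patients who went untreated by choice with patients who went untreated by rule gives information about this matrix, and the matrix determines the effect of treatment.

In Section~\ref{sec:id}, we show that, outside a null set of parameters, every regime identifies the entire CATE function as soon as the covariates take $k$ values, where $k$ is the common number of levels of the confounder and its measurement. The threshold is sharp for $k\ge3$. We also show that, with no exceptional set, interventions in $k(k-1)/2$ suitably chosen strata suffice, and that this number is sharp. In Section~\ref{sec:policy}, we turn the healthcare principle into a sequential procedure. Given known bounds on positivity, on conditioning, and on the error $\delta$ of the observational regressions, it avoids every treatment with a negative CATE with high probability. Under general position and a linear margin condition, its cumulative regret is $O(\log T\log\log T+T\delta^2)$, and we prove a matching lower bound. Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app}.

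\subsection{Related Work}

Causal effects can be recovered from one proxy when its error mechanism is known \citep{kuroki2014,vollmer2026}, or from two proxies under rank conditions \citep{miao2018}. With one proxy and an unknown mechanism, \citet{ghassami2023} and \citet{liu2026} obtained bounds. \citet{hu2008} identified misclassification models from an instrument by an eigendecomposition. His argument applies in our setting when a whole stratum receives the same treatment and the outcome distributions of the $k$ latent classes are linearly independent, with the cohort indicator as the instrument. We claim no novelty for that case. Our results use only conditional means, so they cover binary outcomes for every $k$, and they allow the assignment to depend on the measurement itself.

Another line of work combines confounded data with experiments. \citet{kallus2018} extrapolated from a small trial by assuming a parametric form for the confounding bias. Here a finite-dimensional form, shared by the two arms, follows from the measurement model. \citet{zhang2017}, \citet{tennenholtz2021} and \citet{gong2023} used confounded data to accelerate bandit algorithms, which still explore actions whose merit is uncertain. Conservative bandit algorithms limit the cost of exploration by allowing a controlled shortfall from a baseline \citep{kazerouni2017,khezeli2020}.

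Learning without exploration has been studied for linear rewards with diverse contexts \citep{bastani2021}. For finite reward classes, \citet{slivkins2025} showed that the greedy algorithm succeeds exactly when the rewards of each suboptimal policy reveal that it is suboptimal, a property they call self-identifiability. The principle that such a property makes exploration unnecessary is theirs. We prove that a strong quantitative form of it holds generically in the measurement-error model, which has no parametric form in the covariates.

Our proofs also use several established ideas: the dimension count of \citet{sontag2002}, the minimum-distance method of \citet{yatracos1985}, the margin argument of \citet{audibert2007}, and an iterated-logarithm lower bound in the spirit of \citet{farrell1964}. Families of matrices that share a congruence to zero-diagonal form, as in Proposition~\ref{prop:error}, also appear in blind source separation \citep{belouchrani2001}.

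\section{Problem Description}\label{sec:problem}

We observe covariates $X$ in an arbitrary measurable space, a treatment $A\in\{0,1\}$, an outcome $Y$, and a measurement $W$ of a latent confounder $U$. Both $U$ and $W$ take values in $[k]=\{1,\dots,k\}$, with $k\ge2$. The potential outcomes $Y^{(0)}$ and $Y^{(1)}$ lie in $[0,1]$. The measurement mechanism is the matrix $M$ with entries $M_{wu}=P(W=w\mid U=u)$. Let $\cM$ be the set of invertible column-stochastic $k\times k$ matrices. We write $N\sim M$ if $N$ is obtained by permuting the columns of $M$.

For vectors, products $\circ$, ratios and inequalities are taken entrywise, and $e_1,\dots,e_k$ are the coordinate vectors. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm it induces. Define the latent vectors $\pi_a(x)$ and $f_a(x)$ by
\[
\pi_{a,u}(x)=P(U=u,A=a\mid X=x),\qquad f_{a,u}(x)=\E[Y^{(a)}\mid U=u,X=x].
\]
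Let $o=\pi_1/\pi_0$ be the vector of treatment odds.

\begin{assumption}[Non-differential measurement and latent unconfoundedness]\label{a:model}
For $a\in\{0,1\}$, we have $W\independent(Y^{(a)},A,X)\mid U$ and $Y^{(a)}\independent A\mid(U,X)$. Moreover, $Y=Y^{(A)}$.
\end{assumption}

\begin{assumption}[Invertibility and positivity]\label{a:pos}
We have $M\in\cM$. For some $\eta>0$, $\|M^{-1}\|\le1/\eta$ and $\pi_a(x)\ge\eta$ for all $a$ and $x$.
\end{assumption}

This is the model of \citet{liu2026} with equally many latent and recorded levels, and with positivity made uniform. Put $\theta(x)=(\pi_0,\pi_1,f_0,f_1)(x)$. It lies in the convex set
\[
\Theta=\{\pi_0,\pi_1>0,\ \one^\top(\pi_0+\pi_1)=1,\ f_0,f_1\in[0,1]^k\},
\]
which has dimension $4k-1$. We assume nothing about the map $x\mapsto\theta(x)$ beyond measurability. After discarding a null set of covariate values, every $\theta(x)$ belongs to the support of the law of $\theta(X)$.

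\subsection{Deployed Regimes, Safety and Regret}

Let $\mu_{a,w}(x)=\E[Y^{(a)}\mid X=x,W=w]$, and let $\tau(x,w)=\mu_{1,w}(x)-\mu_{0,w}(x)$ be the CATE. A regime is a measurable map $g(x,w)\in\{0,1\}$. The optimal regime is $g_{\rm opt}=\I\{\tau>0\}$, and the regret of $g$ is
\[
{\rm Reg}(g)=\E[Y^{(g_{\rm opt})}]-\E[Y^{(g)}]=\E\big[|\tau(X,W)|\,\I\{g(X,W)\ne g_{\rm opt}(X,W)\}\big].
\]

To deploy $g$ is to apply it to new units from the same population. This reveals $\mu_{g(x,w),w}(x)$, the mean of one of the two potential outcomes at each $(x,w)$. We say that $g$ \emph{identifies} a quantity if all models satisfying Assumptions~\ref{a:model} and~\ref{a:pos} that share these means and the observational law of $(X,W,A,Y)$ agree on that quantity.

A sequential procedure meets independent units $t=1,2,\dots$. For each, it observes $Z_t=(X_t,W_t)$, chooses a treatment $a_t$, and then observes $Y_t^{(a_t)}$.

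\begin{definition}
A procedure is \emph{safe at level $\alpha$} if the probability that it ever treats a unit with $\tau(Z_t)<0$ is at most $\alpha$. Its \emph{cumulative regret} is $\mathcal R_T=\E\sum_{t\le T}|\tau(Z_t)|\,\I\{a_t\ne g_{\rm opt}(Z_t)\}$.
\end{definition}

\subsection{Candidate Measurement Mechanisms}

We suppress $x$ when no confusion can arise. Define the vectors
\begin{align*}
p_a&=\big(P(W=w,A=a\mid X=x)\big)_{w}=M\pi_a,\\
s_a&=\big(\E[Y\,\I\{W=w,A=a\}\mid X=x]\big)_{w}=M(\pi_a\circ f_a),\\
c_a&=\big(\E[Y^{(a)}\I\{W=w,A=1-a\}\mid X=x]\big)_{w}=M(\pi_{1-a}\circ f_a),
\end{align*}
where the last equality in each line follows from Assumption~\ref{a:model}. With $q=p_0+p_1$, we have $\mu_a=(s_a+c_a)/q$. The observational law determines $\nu=(p_0,p_1,s_0,s_1)$, whereas $c_0$ and $c_1$ are counterfactual.

A candidate mechanism $N$ with $N^{-1}p_0>0$ and $N^{-1}p_1>0$ predicts them as follows:
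\begin{equation}\label{eq:pred}
O^N=N\diag\Big(\frac{N^{-1}p_1}{N^{-1}p_0}\Big)N^{-1},\qquad c_0^N=O^Ns_0,\qquad c_1^N=(O^N)^{-1}s_1.
\end{equation}
Put $\mu^N_a=(s_a+c_a^N)/q$ and $\tau^N=\mu_1^N-\mu_0^N$, and let $\Delta_a^N=\mu_a^N-\mu_a$ be the prediction error. The predictions do not change when the columns of $N$ are permuted. They are correct when $N=M$, which is the identification formula in Theorem~2 of \citet{liu2026}. We write $O=O^M=M\diag(o)M^{-1}$.

\begin{remark}\label{rem:alt}
Let the outcome be binary, let $N\in\cM$, and put $R=N^{-1}M$. Suppose that $\pi_a'=R\pi_a$ is positive and that $f_a'=R(\pi_a\circ f_a)/R\pi_a$ lies in $[0,1]^k$, for all $a$ and $x$. Then $(N,\pi',f')$ defines a model with the same observational law, and its conditional means are $\mu_a^N$.
\end{remark}

The prediction error has a simple structure. Write $y\odot z=yz^\top+zy^\top$, and define the \emph{confounding matrix}
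\[
Q_a(x)=p_a\odot c_a-p_{1-a}\odot s_a .
\]

\begin{proposition}\label{prop:error}
Under Assumptions~\ref{a:model} and~\ref{a:pos}, $Q_a=MH_aM^\top$, where
\begin{equation}\label{eq:H}
H_{a,uv}=(-1)^a\,\pi_{0,u}\pi_{0,v}\,(o_u-o_v)(f_{a,u}-f_{a,v}).
\end{equation}
In particular, $H_a$ has zero diagonal. If $\ell_i^\top$ and $\rho_i^\top$ denote the $i$th rows of $N^{-1}$ and $N^{-1}M$, then
\begin{equation}\label{eq:error}
\ell_i^\top(c_a^N-c_a)=-\frac{\ell_i^\top Q_a\ell_i}{2\,\ell_i^\top p_a}=-\frac{\rho_i^\top H_a\rho_i}{2\,\rho_i^\top\pi_a},\qquad i\in[k].
\end{equation}
\end{proposition}

\section{Identification from the Outcomes of a Deployed Regime}\label{sec:id}

\subsection{Identification under General Position}

Consider $M\in\cM$ and finitely many strata $\theta_1,\dots,\theta_J\in\Theta$. Call $N\in\cM$ \emph{admissible} if $N^{-1}p_0$ and $N^{-1}p_1$ are positive in each stratum. For a regime $g:[J]\times[k]\to\{0,1\}$, collect the mean outcomes that $N$ predicts under $g$ in the vector
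\[
\Phi_g(N)=\big(\mu^N_{g(j,w),w}(\theta_j)\big)_{j\in[J],\,w\in[k]} .
\]

\begin{definition}[General position]\label{def:gp}
The tuple $(M,\theta_1,\dots,\theta_J)$ is in \emph{general position} if, for every $g$:
\begin{itemize}
\item[(i)] each admissible $N$ with $\Phi_g(N)=\Phi_g(M)$ satisfies $N\sim M$;
\item[(ii)] the derivative of $\Phi_g$ at $M$ is injective on the matrices with zero column sums.
\end{itemize}
\end{definition}

The next theorem justifies the name. ``Almost every'' refers to Lebesgue measure.

\begin{theorem}\label{thm:generic}
\begin{itemize}
\item[(a)] Almost every $(M,\theta_1,\dots,\theta_k)\in\cM\times\Theta^k$ is in general position.
\item[(b)] Let $J=k^2-k+1$. For every $M\in\cM$ and almost every $(\theta_1,\dots,\theta_J)\in\Theta^J$, the tuple $(M,\theta_1,\dots,\theta_J)$ is in general position.
\item[(c)] Let $k\ge3$. Among binary-outcome models in which $X$ takes $k-1$ values, there is a nonempty open set on which the regime $g\equiv0$ does not identify $g_{\rm opt}$.
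\end{itemize}
\end{theorem}

Part (b) covers structured mechanisms, such as the truncated discrete normal family of \citet{liu2026}, without the structure being known to the analyst.

We now return to arbitrary covariates. Define the compact set of candidates
\[
\cN=\{N\in\cM:\ \|N^{-1}\|\le1/\eta,\ \ N^{-1}p_a(x)\ge\eta/4\text{ for all }a,x\}.
\]
For a regime $g$, let $\kappa(g)$ be the largest number in $[0,1]$ such that
\begin{equation}\label{eq:kappa}
\E\big|\Delta^N_{g(X,W),W}(X)\big|\ \ge\ \kappa(g)\,\sup_{x,w}|\tau^N(x,w)-\tau(x,w)|\qquad\text{for all }N\in\cN,
\end{equation}
and put $\kappa=\inf_g\kappa(g)$. When $\kappa>0$, a candidate that is wrong about the CATE anywhere must mispredict the outcomes of whichever regime is in use.

\begin{theorem}\label{thm:id}
Let Assumptions~\ref{a:model} and~\ref{a:pos} hold. Suppose that the support of $\theta(X)$ contains points $\theta_1,\dots,\theta_J$ such that $(M,\theta_1,\dots,\theta_J)$ is in general position. Then every regime identifies $M$ up to the order of its columns, the CATE function $\tau$, and the optimal regime. Moreover, $\kappa>0$.
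\end{theorem}

\begin{remark}
The hypothesis concerns only finitely many covariate values. Suppose that $\theta(\cdot)$ is continuous and that $x_1,\dots,x_k$ lie in the support of $X$. By Theorem~\ref{thm:generic}(a), the hypothesis has probability one under any prior for which $(M,\theta(x_1),\dots,\theta(x_k))$ has a density. The proof uses outcomes only near these points, so the regime need not be deployed anywhere else.
\end{remark}

The following proposition gives two explicit sufficient conditions. The first involves only the observational law.

\begin{proposition}\label{prop:suff}
Under Assumptions~\ref{a:model} and~\ref{a:pos}, the hypothesis of Theorem~\ref{thm:id} holds in each of the following cases.
\begin{itemize}
\item[(a)] No nonzero polynomial function of degree at most $4k+2$ on the hyperplane $\{\nu:\one^\top q=1\}$ vanishes at $\nu(X)$ almost surely.
\item[(b)] $k=2$, and at some $x$ none of $o$, $f_0$, $f_1$ is a constant vector, $M_{11}M_{22}o_1\ne M_{12}M_{21}o_2$, and $M_{11}M_{22}o_2\ne M_{12}M_{21}o_1$.
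\end{itemize}
\end{proposition}

For a binary confounder, it is therefore enough to have one stratum in which both arms are confounded and $U$ is not exactly as strongly associated with $A$ as with $W$ on the odds-ratio scale.

\subsection{Identification without General Position}

Structured models need not be in general position, and the CATE may be identified even when $M$ is not. A \emph{pilot} $(a,x)$ assigns treatment $a$ to all units in stratum $x$. It reveals $c_a(x)$, and hence $Q_a(x)$.

\begin{theorem}\label{thm:span}
Let Assumptions~\ref{a:model} and~\ref{a:pos} hold, and let $\mathcal Q$ be the linear span of the confounding matrices revealed by a set of pilots.
\begin{itemize}
\item[(a)] For any $(a,x)$, the linear system $p_a\odot c-p_{1-a}\odot s_a\in\mathcal Q$ has a solution $c\in\mathbb R^k$ if and only if $Q_a(x)\in\mathcal Q$. The solution is then unique and equals $c_a(x)$.
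\item[(b)] If we repeatedly add a pilot at a pair for which this system has no solution, then the whole CATE function is determined after at most $k(k-1)/2$ pilots.
\item[(c)] For every $k$, there is a model in which fewer than $k(k-1)/2$ pilots never determine $g_{\rm opt}$.
\item[(d)] If every $Q_1(x)$ lies in the span of the matrices $Q_0(x')$, then $\kappa(g)>0$ for $g\equiv0$.
\end{itemize}
\end{theorem}

\begin{remark}
In the simulation design of \citet{liu2026}, after rescaling the outcome, \eqref{eq:H} gives $Q_1(x)=-\tfrac87Q_0(x)$. These matrices depend on $x$ only through the binary covariate. Withholding treatment in two strata therefore determines the entire CATE function in that design, for any invertible mechanism.
\end{remark}

\section{Treatment Policy Design}\label{sec:policy}

\subsection{Updating the Healthcare Regime}

The observational sample enters through an estimate $\hat\nu$ of the regression functions $\nu$. It may come from any method, and we condition on it throughout.

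\begin{assumption}[Observational estimate]\label{a:est}
We have $\sup_x\|\hat\nu(x)-\nu(x)\|\le\delta\le\eta^2/4$, and the bounds $\eta$ and $\delta$ are known.
\end{assumption}

\begin{assumption}[Margin]\label{a:margin}
For some $\gamma\ge0$ and $\Gamma\ge1$, $P(0<|\tau(X,W)|\le\epsilon)\le\Gamma\epsilon^\gamma$ for all $\epsilon>0$.
\end{assumption}

Assumption~\ref{a:margin} always holds with $\gamma=0$. It holds with $\gamma=1$, the linear case, when the CATE has a bounded density, and with every $\gamma$ when $X$ takes finitely many values.

Let $\hat\mu^N$ and $\hat\tau^N$ be obtained from \eqref{eq:pred} with $\hat\nu$ in place of $\nu$. Put
\[
\hat\cN=\{N\in\cM:\ \|N^{-1}\|\le1/\eta,\ \ N^{-1}\hat p_a(x)\ge\eta/2\text{ for all }a,x\}.
\]
Lemma~\ref{lem:reg} shows that $|\hat\mu^N_{a,w}-\mu^N_{a,w}|\le L\delta$ on $\hat\cN$, with the unoptimized constant $L=120k\eta^{-7}$.

Suppose that a regime $g$ has been deployed on $m$ units, giving data $(Z_i,Y_i)_{i\le m}$. For $z=(x,w)$, write $\hat\mu_g^N(z)=\hat\mu^N_{g(z),w}(x)$. The \emph{update of $g$ at level $\alpha$} is the regime $g^+$ constructed in three steps.
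\begin{enumerate}
\item Let $\mathcal H$ be the class of indicators $\I\{\hat\mu_g^N>\hat\mu_g^{N'}\}$ with $N,N'\in\hat\cN$. Compute
\[
\psi(N)=\max_{h\in\mathcal H}\Big|\frac1m\sum_{i}h(Z_i)\{Y_i-\hat\mu_g^N(Z_i)\}\Big|,\qquad
\Lambda=\E_\sigma\max_{h\in\mathcal H}\Big|\frac1m\sum_i\sigma_ih(Z_i)\Big|,
\]
where the expectation is over independent uniform signs $\sigma_i$.
\item With $r=2\Lambda+\sqrt{\log(1/\alpha)/(2m)}+L\delta$, retain the mechanisms in
\[
\mathcal C=\big\{N\in\hat\cN:\ \psi(N)\le\max(r,\ \textstyle\min_{\hat\cN}\psi)\big\}.
\]
\item Treat only if every retained mechanism indicates benefit:
\[
g^+(x,w)=\I\big\{\textstyle\min_{N\in\mathcal C}\hat\tau^N(x,w)>2L\delta\big\}.
\]
\end{enumerate}

The \emph{sequential healthcare procedure} starts from $g_0\equiv0$. In stage $j=0,1,\dots$, it applies $g_j$ to the units $2^j,\dots,2^{j+1}-1$. It then takes $g_{j+1}$ to be the update of $g_j$ on these units at level $\alpha_j=\alpha/\{(j+1)(j+2)\}$. No treatment is ever assigned at random.

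\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:model}--\ref{a:margin} hold, and let $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] For any $g$, with probability at least $1-\alpha$, the update $g^+$ treats only where $\tau>0$. If $\kappa(g)>0$, then for a constant $C=C(k,\eta,\gamma)$,
\[
\E\,{\rm Reg}(g^+)\le \frac{C\,\Gamma}{\kappa(g)^{1+\gamma}}\Big(\sqrt{\frac{\log(2/\alpha)}{m}}+\delta\Big)^{1+\gamma}.
\]
\item[(b)] The sequential healthcare procedure is safe at level $\alpha$. If $\kappa>0$, and in particular under the hypothesis of Theorem~\ref{thm:id}, then for $T\ge8$,
\[
\mathcal R_T\le C\,T\delta^{1+\gamma}+C\times
\begin{cases}
T^{(1-\gamma)/2}(\log\log T)^{(1+\gamma)/2},&\gamma<1,\\
\log T\,\log\log T,&\gamma=1,\\
1,&\gamma>1.
\end{cases}
\]
Here $C$ depends only on $k,\eta,\gamma,\Gamma,\alpha$ and a lower bound on $\kappa$.
\end{itemize}
\end{theorem}

\begin{remark}
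Safety does not require general position, and the procedure does not use $\kappa$, $\gamma$ or $\Gamma$. The term $T\delta^{1+\gamma}$ is the usual bound for the plug-in regime when $M$ is known. The second term bounds the additional cost of not knowing $M$. Its rate involves neither the dimension of $X$ nor any smoothness.
\end{remark}

\subsection{Optimality among Safe Procedures}

The next theorem shows that, for $\gamma=1$, neither term can be improved.

\begin{theorem}\label{thm:lower}
For every $k\ge2$ there are constants $\eta,\kappa_0,\Gamma>0$ with the following property. Let $\mathcal P$ be the class of models with a real covariate and a binary outcome that satisfy Assumptions~\ref{a:model}, \ref{a:pos} and~\ref{a:margin} with these constants and $\gamma=1$, and that have $\kappa\ge\kappa_0$.

For each $\alpha\in(0,1)$ there are $c,T_0>0$ such that the following holds for all $T\ge T_0$ and $0\le\delta\le\eta^2/4$. If a possibly randomized procedure is safe at level $\alpha$ for every model in $\mathcal P$ and every $\hat\nu$ satisfying Assumption~\ref{a:est}, then for one such model and $\hat\nu$,
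\[
\mathcal R_T\ge c\,(\log T\log\log T+T\delta^2).
\]
The bound $\mathcal R_T\ge c\log T\log\log T$ holds even if $U_t$, $Y_t^{(0)}$ and $Y_t^{(1)}$ are revealed after each decision.
\end{theorem}

The class $\mathcal P$ contains two models with the same observational law that disagree about the optimal treatment for a positive fraction of units. Any procedure that ignores its own outcomes therefore has worst-case regret linear in $T$, even when $\delta=0$. With $\delta=0$, the sequential healthcare procedure instead attains the same worst-case rate over $\mathcal P$ as a safe learner who is told the true confounder and both potential outcomes of every past patient.

\section{Conclusion}\label{sec:conc}

Under non-differential misclassification, the ambiguity that forces a treatment policy to be conservative is generically temporary. In general position, the outcomes of any regime identify the measurement mechanism, and a rule that treats only on evidence of benefit approaches the optimal regime up to the error of the observational regressions. Under a linear margin condition, it does so at the best rate available to a safe procedure.

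These conclusions require the mechanism to be the same at all covariate values, and the population to be the same before and after deployment. The constant $\kappa$ can be small when confounding is weak or the strata are similar, and we give no explicit lower bound on it. The update involves non-convex optimization over $k(k-1)$ parameters, and we have not studied its computation or its numerical performance.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
We have $M^{-1}Q_aM^{-\top}=\pi_a\odot(\pi_{1-a}\circ f_a)-\pi_{1-a}\odot(\pi_a\circ f_a)$. Its $(u,v)$ entry is
\[
(\pi_{1-a,u}\pi_{a,v}-\pi_{a,u}\pi_{1-a,v})(f_{a,u}-f_{a,v}),
\]
which equals \eqref{eq:H}. By \eqref{eq:pred}, $\ell_i^\top c_a^N=(\ell_i^\top p_{1-a})(\ell_i^\top s_a)/\ell_i^\top p_a$. Subtracting $\ell_i^\top c_a$ gives the first equality in \eqref{eq:error}. The second follows from $\rho_i=M^\top\ell_i$.
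\end{proof}

Three lemmas prepare the proof of Theorem~\ref{thm:generic}. The first is an elementary pivoting fact. It handles regimes that treat a set $S$ of recorded levels in a stratum and leave the others untreated.

\begin{lemma}\label{lem:pivot}
Suppose that all principal minors of $O^{-1}$ are nonzero, as is the case when $o$ is close enough to $\one$. Let $S\subset[k]$.
\begin{itemize}
\item[(a)] If $y_w=0$ for $w\notin S$ and $(O^{-1}y)_w=0$ for $w\in S$, then $y=0$.
\item[(b)] Let $o$ have distinct entries, and let $N\in\cM$. If $O^N$ agrees with $O$ in the rows $w\notin S$, and $(O^N)^{-1}$ agrees with $O^{-1}$ in the rows $w\in S$, then $N\sim M$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The hypotheses give $(O^{-1})_{SS}\,y_S=0$.

(b) Put $E=O^N-O$. Since $O^{-1}E=\{O^{-1}-(O^N)^{-1}\}O^N$, each column of $E$ satisfies the hypotheses of (a). Hence $O^N=O$. The columns of $N$ are then linearly independent eigenvectors of $O$, whose eigenvalues are simple. They are therefore multiples of distinct columns of $M$. All columns sum to one, so $N\sim M$.
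\end{proof}

\begin{lemma}\label{lem:sep}
Let $M,N\in\cM$ with $N\not\sim M$. There is a nonzero polynomial function $F$ of degree at most $4k+2$ on $\{\nu:\one^\top q=1\}$ with the following property. If the predictions of $N$ and $M$ are defined in a stratum, and agree there under some regime, then $F(\nu)=0$ in that stratum.
\end{lemma}

\begin{proof}
Define
\[
F_{a,w}=(c^N_{a,w}-c^M_{a,w})\prod_{i}(N^{-1}p_a)_i(M^{-1}p_a)_i .
\]
This is a polynomial in $\nu$ of degree at most $2k+1$. Agreement under some regime implies $F_{0,w}F_{1,w}=0$ at $\nu$ for every $w$. It suffices to show that one of these products is not identically zero.

Suppose otherwise. Then there is a set $S$ with $F_{0,w}\equiv0$ for $w\notin S$ and $F_{1,w}\equiv0$ for $w\in S$. Choose positive $\pi_0,\pi_1$ such that $o$ has distinct entries close to one and no entry of $N^{-1}M\pi_a$ vanishes. Letting $s_0$ and $s_1$ vary shows that the hypotheses of Lemma~\ref{lem:pivot}(b) hold. Thus $N\sim M$, a contradiction.
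\end{proof}

\begin{lemma}\label{lem:deriv}
For every $M\in\cM$ and almost every $(\theta_1,\dots,\theta_{k-1})\in\Theta^{k-1}$, condition (ii) of Definition~\ref{def:gp} holds for every $g$.
\end{lemma}

\begin{proof}
Parametrize the matrices near $M$ with unit column sums as $N=M(I+B)^{-1}$, where $B$ has zero column sums. Then $N^{-1}M=I+B$. Since $H_a$ has zero diagonal, \eqref{eq:error} shows that the derivative of $c^N_a$ in the direction $B$ is
\begin{equation}\label{eq:dot}
\dot c_a=-M\diag(\pi_a)^{-1}b_a,\qquad b_{a,i}=\sum_{v\ne i}B_{iv}H_{a,iv}.
\end{equation}
With $k-1$ strata, the Jacobian of $\Phi_g$ is a square matrix of order $k(k-1)$. Its determinant is a rational function on $\Theta^{k-1}$. There are finitely many $g$, so it is enough to find one point at which all these determinants are nonzero.

In every stratum, take the same odds $o$, with distinct entries close to one, and the same vector $f_0=f_1=f$, with distinct entries. In stratum $j$, take $\pi_{0,v}$ proportional to $v^j$. Then $H_1=-H_0$, so \eqref{eq:dot} gives $\dot c_1=-O^{-1}\dot c_0$.

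Let $B$ lie in the kernel of the derivative of $\Phi_g$. In stratum $j$, let $S=\{w:g(j,w)=1\}$. Then $\dot c_0$ vanishes outside $S$, and $O^{-1}\dot c_0$ vanishes on $S$. Lemma~\ref{lem:pivot}(a) gives $\dot c_0=0$, and hence $b_0=0$. For each $i$ we obtain
\[
\sum_{v\ne i}B_{iv}(o_i-o_v)(f_i-f_v)\,v^j=0,\qquad j=1,\dots,k-1.
\]
This Vandermonde system is nonsingular, so the off-diagonal entries of $B$ vanish. The columns of $B$ sum to zero, so $B=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The exceptional sets below are semialgebraic, and hence measurable. In (a) and (b), condition (ii) follows from Lemma~\ref{lem:deriv}, applied to the first $k-1$ strata. It remains to prove condition (i) for a fixed $g$.

(a) Let $g'$ be the restriction of $g$ to the first $k-1$ strata. Consider the map
\[
\Psi(N,\nu_1,\dots,\nu_{k-1})=\big(\Phi_{g'}(N),\nu_1,\dots,\nu_{k-1}\big).
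\]
Its domain consists of the points at which $N$ is invertible with unit column sums and each stratum has $\one^\top q=1$, $q>0$ and $N^{-1}p_a>0$. Thus $\Psi$ is a smooth map from an open subset of an affine space to an affine space of the same dimension. The change of variables $(M,\theta)\mapsto(M,\nu)$ is smooth with a smooth inverse, so it preserves null sets.

By Lemma~\ref{lem:deriv}, almost every $(M,\theta_1,\dots,\theta_{k-1})$ gives a regular point of $\Psi$. By Sard's theorem, the critical values of $\Psi$ form a null set. Near a regular point $\Psi$ is a diffeomorphism, so the regular points that map to critical values also form a null set. Hence almost every $(M,\theta_1,\dots,\theta_{k-1})$ maps to a regular value, whose preimage is discrete. For such a point, only countably many admissible $N$ satisfy $\Phi_{g'}(N)=\Phi_{g'}(M)$.

By Lemma~\ref{lem:sep}, each of these matrices with $N\not\sim M$ agrees with $M$ in the $k$th stratum only for $\theta_k$ in a null set. A countable union and Fubini's theorem give (i).

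(b) Consider the semialgebraic set of all $(N,\theta_1,\dots,\theta_J)$ such that $N$ is admissible, $N\not\sim M$, and $\Phi_g(N)=\Phi_g(M)$. By Lemma~\ref{lem:sep}, its fiber over each $N$ lies in a product of $J$ hypersurfaces, and so has dimension at most $J(4k-2)$. The dimension of a semialgebraic set is at most that of the base plus the largest fiber dimension, and projection does not increase dimension \citep{bochnak1998}. The projection to $\Theta^J$ therefore has dimension at most $k(k-1)+J(4k-2)<J(4k-1)$, and is null.

(c) For $\rho$ with $\rho_1=1$ and $\rho_2,\dots,\rho_k\in(0,1)$, let $R(\rho)\in\cM$ have first row $\rho^\top$ and $i$th row $(1-\rho_i)e_i^\top$ for $i\ge2$. For the candidate $N=MR(\rho)^{-1}$, only $i=1$ contributes to \eqref{eq:error}. Hence
\begin{equation}\label{eq:onerow}
c_a^N-c_a=-Ne_1\,\frac{\rho^\top H_a\rho}{2\rho^\top\pi_a}.
\end{equation}
Take $\rho=(1,\frac12,\dots,\frac12)$, any $N\in\cM$ with positive entries, and $M=NR(\rho)$. Index the strata by $j=2,\dots,k$. In stratum $j$, choose $j'\notin\{1,j\}$ and set
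\[
\pi_{0,u}\propto1/\rho_u,\qquad o=\one+\tfrac14(e_1+e_j-2e_{j'}),\qquad f_0=\tfrac12\one+\tfrac14(e_1-e_j).
\]
The vectors $o-\one$ and $f_0-\frac12\one$ sum to zero and are orthogonal. It follows that
\[
\sum_v(o_u-o_v)(f_{0,u}-f_{0,v})=\frac{k}{16}(e_1-e_j)_u .
\]
Since $\rho_v\pi_{0,v}$ is constant in $v$, the vector $H_0\rho$ is a positive multiple of $e_1-2e_j$. Thus $\rho^\top H_0\rho=0$ in every stratum. The Jacobian of these $k-1$ equations with respect to $(\rho_2,\dots,\rho_k)$ is diagonal and nonsingular.

Take $f_1=\frac12\one$ in the strata $j\ge3$, and $f_1=\zeta\one+\epsilon o$ in stratum $2$, with $\epsilon>0$. In stratum $2$, \eqref{eq:H} gives $\rho^\top H_1\rho<0$. By \eqref{eq:onerow}, the error $\Delta^N_{1,1}$ is positive, of order $\epsilon$, and independent of $\zeta$. Choose $\zeta$ so that $\tau(2,1)=-\Delta_{1,1}^N/2$. Then $\tau(2,1)<0<\tau^N(2,1)$. For small $\epsilon$ we have $f_1\in(0,1)^k$, because $\mu_{0,1}\in[\frac14,\frac34]$.

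By the implicit function theorem, every nearby model has a nearby $\rho$ that solves the $k-1$ equations. The corresponding $N$ still has positive entries, and both strict inequalities persist. Since $R(\rho)$ is nonnegative, Remark~\ref{rem:alt} applies. It gives a second model with the same observational law, the same outcomes under $g\equiv0$, and a different optimal regime.
\end{proof}

\begin{lemma}\label{lem:reg}
Let Assumptions~\ref{a:model} and~\ref{a:pos} hold. Then $q\ge2\eta^2$, and $\mu^N_{a,w}(x)$ is bounded and Lipschitz in $N\in\cN$, with constants depending only on $k$ and $\eta$. If Assumption~\ref{a:est} also holds, then $M\in\hat\cN\subset\cN$, and $|\hat\mu^N_{a,w}(x)-\mu^N_{a,w}(x)|\le L\delta$ for all $N\in\hat\cN$.
\end{lemma}

\begin{proof}
From $1=\sum_uM_{wu}(M^{-1})_{uw}$ we get $\sum_uM_{wu}\ge\eta$, and so $q_w\ge2\eta^2$. The claim about $N$ follows because the denominators in \eqref{eq:pred} are bounded below and inversion is Lipschitz on $\cN$. The inclusions follow from $\|N^{-1}(\hat p_a-p_a)\|\le\delta/\eta\le\eta/4$.

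Now move along the segment from $\nu$ to $\hat\nu$. The entries of $N^{-1}p_a$ and $N^{-1}s_a$ stay bounded by $2/\eta$ and change at rate at most $\delta/\eta$. We also have $N^{-1}p_a\ge\eta/4$ and $q\ge\eta^2$ throughout. Thus each entry of $c_a^N$ is bounded by $16k\eta^{-3}$ and changes at rate at most $80k\eta^{-5}\delta$. Each entry of $\mu_a^N$ then changes at rate at most $(81+36)k\eta^{-7}\delta\le L\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $d(N,M')=\min_{N'\sim N}\|N'-M'\|$. The inequalities that define $\cN$ extend by continuity to the whole support of $\theta(X)$. Every $N\in\cN$ is therefore admissible for $\theta_1,\dots,\theta_J$.

By condition (ii), each $\Phi_g$ is bi-Lipschitz on a neighborhood of $M$. By condition (i) and compactness, $\Phi_g(N)$ stays away from $\Phi_g(M)$ for $N\in\cN$ outside this neighborhood and its column permutations. Hence there is $c_0>0$ such that
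\begin{equation}\label{eq:stable}
\|\Phi_g(N)-\Phi_g(M')\|\ge2c_0\,d(N,M')
\end{equation}
for all $g:[J]\times[k]\to\{0,1\}$, all $N\in\cN$, and all $M'\in\cN$ close enough to $M$.

Fix $N\in\cN$, write $d=d(N,M)$, and order the columns of $N$ so that $\|N-M\|=d$. Apply \eqref{eq:stable} with $M'=M$ to the regime that selects the arm with the smaller error in each cell. This gives a cell $(j,w)$ with
\[
\min_a|\Delta^N_{a,w}(\theta_j)|\ge2c_0d .
\]

We extend this bound to a neighborhood of $\theta_j$ that does not depend on $N$. By \eqref{eq:error},
\[
\Delta^N_{a,w}(\theta)=-\sum_{i}\sum_{u\ne v}\rho_{iu}\rho_{iv}\;\frac{N_{wi}\,H_{a,uv}}{2\,q_w\,\rho_i^\top\pi_a}.
\]
Since $\|N^{-1}M-I\|\le d/\eta$, each product $\rho_{iu}\rho_{iv}$ with $u\ne v$ is $O(d)$. The fractions are bounded and Lipschitz in $\theta$ on the support, uniformly in $N\in\cN$. So, for a constant $C=C(k,\eta)$ and all $\theta,\theta'$ in the support,
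\[
\|\Delta^N_{a}(\theta)\|\le Cd,\qquad\|\Delta^N_{a}(\theta)-\Delta^N_{a}(\theta')\|\le Cd\,\|\theta-\theta'\|.
\]
Both arms therefore have error at least $c_0d$ whenever $W=w$ and $\|\theta(X)-\theta_j\|\le c_0/C$. Using $q_w\ge2\eta^2$, we find that every regime $g$ satisfies
\begin{equation}\label{eq:transfer}
\E\big|\Delta^N_{g(X,W),W}(X)\big|\ge c_1d,\qquad c_1=2\eta^2c_0\min_jP\big(\|\theta(X)-\theta_j\|\le c_0/C\big)>0.
\end{equation}
Since $\sup|\tau^N-\tau|\le2Cd$, we conclude that $\kappa>0$.

Finally, suppose that a second model, with mechanism $N$, has the same observational law and the same means under $g$. Decrease $\eta$ so that both models satisfy Assumption~\ref{a:pos}. Then $N\in\cN$, and the left side of \eqref{eq:transfer} is zero. Thus $N\sim M$ and $\tau^N=\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
(a) The polynomials in question form a finite-dimensional space. We can therefore choose finitely many support points such that no nonzero polynomial in this space vanishes at all of them. Lemma~\ref{lem:sep} then gives condition (i).

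For condition (ii), let $B\ne0$ and put $G_{a,w}=\dot c_{a,w}\prod_u\pi_{a,u}^2$. By \eqref{eq:dot}, with $\pi_a=M^{-1}p_a$ and $f_a=M^{-1}s_a/\pi_a$, this is a polynomial in $\nu$ of degree at most $2k+1$. Suppose that $G_{0,w}G_{1,w}\equiv0$ for every $w$. Then some regime depending only on $w$ has $B$ in the kernel of its derivative for all choices of strata, contrary to Lemma~\ref{lem:deriv}. So some product $G_{0,w}G_{1,w}$ is nonzero at one of the chosen points, and $B$ lies in the kernel for no $g$.

(b) We use the single stratum $x$, and let $S$ be the set of treated levels. The last two hypotheses say that $O$ has nonzero diagonal entries, so all principal minors of $O^{-1}$ are nonzero. Since $f_a$ is not constant, $(p_a,s_a)$ is a basis of $\mathbb R^2$. Also, $O^Np_0=p_1$ for every $N$. Agreement of the predictions thus forces $O^N$ to agree with $O$ in the rows outside $S$, and their inverses to agree in the rows in $S$. Lemma~\ref{lem:pivot}(b) gives (i).

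If $B$ lies in the kernel of the derivative, the same reasoning shows that the derivative $\dot O$ of $O^N$ has zero rows outside $S$, and that $O^{-1}\dot OO^{-1}$ has zero rows in $S$. Lemma~\ref{lem:pivot}(a) gives $\dot O=0$, so $\dot c_0=0$. Since $H_{0,12}\ne0$, \eqref{eq:dot} gives $B=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
(a) If $Q_a(x)\in\mathcal Q$, then $c_a(x)$ is a solution. Conversely, let $c$ be a solution, and let $\ell_u^\top$ be the rows of $M^{-1}$. By Proposition~\ref{prop:error}, $\ell_u^\top Q\ell_u=0$ for $Q=Q_a(x)$ and for every $Q\in\mathcal Q$. Subtracting gives $2\pi_{a,u}\,\ell_u^\top(c-c_a)=0$ for all $u$. Hence $c=c_a$ and $Q_a(x)\in\mathcal Q$.

(b) By (a), each new pilot increases the dimension of $\mathcal Q$. This space lies in $\{MHM^\top:H\text{ symmetric with zero diagonal}\}$, which has dimension $k(k-1)/2$. Once every system is solvable, (a) gives all the vectors $c_a(x)$.

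(c) Let the outcome be binary, let $M\in\cM$ have positive entries, and use one stratum for each pair $u<v$. In stratum $(u,v)$, set
\begin{equation}\label{eq:pair}
\pi_0\propto\one,\qquad o=\one+e_u,\qquad f_1=\tfrac12\one+\tfrac14e_v,\qquad f_0=(\mu_{1,1}-\zeta)\one .
\end{equation}
Then the CATE at $w=1$ equals $\zeta$, we have $H_0=0$, and the only nonzero entries of $H_1$ are $H_{1,uv}=H_{1,vu}>0$. Let
\begin{equation}\label{eq:path}
N_\epsilon=M\{I+\epsilon(e_u-e_v)e_v^\top\}^{-1}.
\end{equation}
For small $\epsilon>0$, Remark~\ref{rem:alt} gives a model with mechanism $N_\epsilon$ and the same observational law. The only row of $N_\epsilon^{-1}M$ with two nonzero entries is $\rho_u=e_u+\epsilon e_v$. By \eqref{eq:error}, all predictions of $N_\epsilon$ are correct except those for the treated arm of stratum $(u,v)$, where
\begin{equation}\label{eq:shift}
\Delta^{N_\epsilon}_{1,1}=-\frac{\epsilon\,M_{1u}H_{1,uv}}{q_1(\pi_{1,u}+\epsilon\pi_{1,v})}<0 .
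\end{equation}
Choose $\zeta>0$ smaller than the absolute value of \eqref{eq:shift} for every pair. If the treated arm of any stratum is not piloted, the corresponding alternative model matches all pilots and has a different optimal regime.

(d) The map $G\mapsto\E|\operatorname{tr}(GQ_0(X))|$ is a seminorm on the symmetric matrices. If it vanishes at $G$, then $\operatorname{tr}(GQ_0(x))=0$ for every $x$, by our support convention. The hypothesis then gives $\operatorname{tr}(GQ_1(x))=0$ for every $x$ as well. Since the dimension is finite, there is a constant $C$ with
\[
\sup_{a,x}|\operatorname{tr}(GQ_a(x))|\le C\,\E|\operatorname{tr}(GQ_0(X))|\qquad\text{for all }G.
\]
Apply this with $G=\ell_i\ell_i^\top$, where $\ell_i^\top$ are the rows of $N^{-1}$. By \eqref{eq:error} and Lemma~\ref{lem:reg}, the quantities $\|\Delta^N_a(x)\|$ and $\max_i|\ell_i^\top Q_a(x)\ell_i|$ are comparable, uniformly in $N\in\cN$ and $x$. Since $q\ge2\eta^2$, inequality \eqref{eq:kappa} holds for $g\equiv0$ with a positive constant.
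\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $P_m$ denote the empirical mean. We use three standard facts \citep{dudley1978,boucheron2013}.
\begin{itemize}
\item[(F1)] The positivity sets of a $D$-dimensional space of functions have VC dimension at most $D$. Their Rademacher average on any $m$ points is at most $C\sqrt{D/m}$.
\item[(F2)] For a uniformly bounded class that is uniformly Lipschitz in a bounded finite-dimensional parameter, $\E\sup|P_m-P|\le C/\sqrt m$.
\item[(F3)] If a function of $m$ independent variables changes by at most $b/m$ when one variable changes, then it exceeds its mean by more than $y$ with probability at most $\exp(-2my^2/b^2)$.
\end{itemize}

(a) Write $\mu_g^N(z)=\mu^N_{g(z),w}(x)$ and $\xi_i=Y_i-\mu^M_g(Z_i)$. Define
\[
V=\max_{h\in\mathcal H}\Big|\frac1m\sum_ih(Z_i)\xi_i\Big|,\qquad V'=\sup_{N\in\cN}\big|(P_m-P)|\mu_g^N-\mu_g^M|\big|.
\]
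Given $Z_1,\dots,Z_m$, the $\xi_i$ are independent and centered, and each lies in an interval of length one within $[-1,1]$. Symmetrization and the contraction principle give $\E[V\mid Z_1,\dots,Z_m]\le2\Lambda$. By Lemma~\ref{lem:reg}, $\psi(M)\le V+L\delta$. Thus (F3) gives $\psi(M)\le r$, and so $M\in\mathcal C$, with probability at least $1-\alpha$. On this event, $g^+=1$ implies $\tau\ge\hat\tau^M-2L\delta>0$.

We turn to the regret. On each of the $2k$ sets $\{W=w,\ g=a\}$, clearing the positive denominators shows that every $h\in\mathcal H$ is the indicator that a polynomial in $\hat\nu(x)$ of degree at most $2k+1$ is positive. By (F1), $\Lambda\le C/\sqrt m$. By Lemma~\ref{lem:reg}, (F2) and (F3), both $\E V^{1+\gamma}$ and $\E(V')^{1+\gamma}$ are at most $Cm^{-(1+\gamma)/2}$.

The set $\mathcal C$ is compact and nonempty, and each $N\in\mathcal C$ satisfies $\psi(N)\le r+\psi(M)$. Using the two indicators in $\mathcal H$ that compare $N$ with $M$, we get
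\[
P_m|\hat\mu_g^N-\hat\mu_g^M|\le2\{\psi(N)+\psi(M)\}\le2r+4V+4L\delta .
\]
Hence $P|\mu_g^N-\mu_g^M|\le2r+4V+6L\delta+V'$. Put
\[
\epsilon=4L\delta+\kappa(g)^{-1}(2r+4V+6L\delta+V').
\]
By \eqref{eq:kappa}, $|\hat\tau^N-\tau|\le\epsilon-2L\delta$ everywhere, for all $N\in\mathcal C$. Therefore $g^+=g_{\rm opt}$ wherever $|\tau|>\epsilon$. Assumption~\ref{a:margin} gives ${\rm Reg}(g^+)\le\Gamma\epsilon^{1+\gamma}$, and taking expectations proves (a).

(b) Given the past, $g_j$ is a fixed regime, so (a) applies in each stage. Safety follows from $\sum_j\alpha_j=\alpha$. Stage $j+1$ has $2^{j+1}$ units, and $\kappa(g_j)\ge\kappa$. Hence
\[
\mathcal R_T\le1+\frac{C\,\Gamma}{\kappa^{1+\gamma}}\Big[T\delta^{1+\gamma}+\sum_{0\le j\le\log_2T}2^{j(1-\gamma)/2}\{\log(2/\alpha_j)\}^{(1+\gamma)/2}\Big].
\]
Since $\log(2/\alpha_j)=O(\log(j+2))$, the three bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
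\emph{Step 1: a family of observationally equivalent models.} By Theorem~\ref{thm:generic}(a), we can choose $(M,\theta_1,\dots,\theta_k)$ in general position, with $M$ positive, all outcome means in $(0,1)$, and no CATE equal to zero. Let $X=j$ with probability $1/(2k)$ for each $j\in[k]$, and put $\theta(j)=\theta_j$. With the remaining probability, let $X$ be uniform on $\mathcal I=[-\frac18,\frac18]$. For $x\in\mathcal I$, take the stratum \eqref{eq:pair} with $(u,v)=(1,2)$ and $\zeta=0$, and then add $x\one$ to $f_1$. This leaves $H_1$ unchanged and makes $\tau(x,1)=x$.

For small $\epsilon\ge0$, the mechanisms \eqref{eq:path} with $(u,v)=(1,2)$ define, through Remark~\ref{rem:alt}, models with a common observational law. In each we take the two potential outcomes to be conditionally independent. The function \eqref{eq:shift} has a nonzero derivative at $\epsilon=0$. We can therefore reparametrize a short initial arc smoothly as $\{P_\beta:\beta\in[0,1]\}$, so that
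\[
\tau_\beta(x,1)=x-\lambda\beta,\qquad x\in\mathcal I,
\]
where $\lambda\in(0,\frac1{16}]$ is as small as we wish.

For small $\lambda$, these models satisfy Assumption~\ref{a:pos} with a common $\eta$. They satisfy Assumption~\ref{a:margin} with $\gamma=1$ and a common $\Gamma$, because $\tau_\beta(x,w)-x$ is constant in $x$ on $\mathcal I$ and $\tau_\beta$ is bounded away from zero on the $k$ atoms. The set $\cN$ and the maps $\Phi_g$ are the same for all these models. So \eqref{eq:stable}, applied at the atoms, and the Lipschitz bound of Lemma~\ref{lem:reg} give a common $\kappa_0>0$.

Given $X$, the probabilities of the values of $(U,W,Y^{(0)},Y^{(1)})$ are bounded below and Lipschitz in $\beta$. The $\chi^2$-divergence between the full-data laws is therefore at most $K(\beta-\beta')^2$ for a constant $K$. By the Cauchy--Schwarz inequality, any event $F$ determined by the full data of $n$ units and the internal randomness of the procedure satisfies
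\begin{equation}\label{eq:change}
P_\beta(F)\le\exp\{Kn(\beta-\beta')^2/2\}\,P_{\beta'}(F)^{1/2}.
\end{equation}
From now on, the procedure is given the common value $\hat\nu=\nu$.

\emph{Step 2: the term $\log T\log\log T$.} This step uses only \eqref{eq:change} and safety, so it allows the full data to be revealed. Let $V_j$ be the smallest value of $X_t/\lambda$ among the treated units $t<2^{j+1}$ with $X_t\in\mathcal I$ and $W_t=1$. Put $V_j=\infty$ if there is none. The sequence $V_j$ is nonincreasing, and safety gives $P_\beta(V_j<\beta)\le\alpha$.

Let $m=\lfloor\log_2T\rfloor$, and consider the indices $m/2\le j\le m-1$. Put $u_j=2^{-j/2}$ and $h_j=u_j\sqrt{\log m/(32K)}$. For large $T$ we have $h_j\ge2u_j$, and $h_j\to0$ uniformly in these indices. Define
\[
A_j=\int_0^1P_\beta(\beta\le V_j\le\beta+h_j)\,d\beta,\qquad
B_j=\int_0^1P_\beta(u_j<\beta-V_j\le2u_j)\,d\beta .
\]
Once $(\beta-V_j)/u_j$ is positive, it grows by a factor of at least $\sqrt2$ at each step. It can therefore lie in $(1,2]$ for at most two indices. Hence $\sum_jB_j\le2$, and all but at most $2\sqrt m$ indices satisfy $B_j\le m^{-1/2}$. Call these indices good.

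Cover $[\beta,\beta+h_j]$ by the intervals $[\beta+iu_j,\beta+(i+1)u_j)$ with $0\le i\le h_j/u_j$. The event that $V_j$ lies in the $i$th interval is $\{u_j<\beta'-V_j\le2u_j\}$, where $\beta'=\beta+(i+2)u_j\le\beta+2h_j$. For $\beta\le1-2h_j$, apply \eqref{eq:change} with $n=2^{j+1}$. The exponential factor is at most $m^{1/8}$. Integrating over $\beta$ and using Jensen's inequality gives
\[
A_j\le2h_j+(h_j/u_j+1)\,m^{1/8}B_j^{1/2}.
\]
This tends to zero uniformly over the good indices. For each of them,
\[
\int_0^1P_\beta(V_j>\beta+h_j)\,d\beta\ge1-\alpha-o(1).
\]

On the event $V_j>\beta+h_j$, no unit $t\in[2^j,2^{j+1})$ with $W_t=1$ and $X_t/\lambda\in[\beta+h_j/2,\beta+h_j]$ is treated. Each such unit has a CATE of at least $\lambda h_j/2$. Their number is binomial with mean of order $2^jh_j\to\infty$, so it is at least half its mean with probability $1-o(1)$. Averaged over $\beta$, the regret from these units is at least a constant times $2^jh_j^2=\log m/(32K)$.

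There are at least $m/4$ good indices for large $T$. The average of $\mathcal R_T$ over $\beta$ is thus at least $c\,m\log m$, and so the same bound holds for some $\beta$.

\emph{Step 3: the term $T\delta^2$.} On $\mathcal I$, let $y$ solve $M\{(\pi_0+\pi_1)\circ y\}=q_1e_1$. Obtain a model $\tilde P$ from $P_0$ by subtracting $b\delta y$ from $f_1(x)$ for $0<x<b\delta$, where $b>0$ is a small constant. This lowers $\mu_{1,1}(x)$ by $b\delta$ for those $x$, and changes no other $\mu_{a,w}(x)$.

For small $b$, the outcome means remain in $[0,1]$, and the same $\hat\nu$ satisfies Assumption~\ref{a:est} for $\tilde P$. The atoms and the set $\cN$ are unchanged. After doubling $\Gamma$, we have $\tilde P\in\mathcal P$.

Under $\tilde P$, the CATE is negative on $D=(0,b\delta)\times\{1\}$. Until a unit in $D$ is first treated, the observed data have the same law under $P_0$ and $\tilde P$. Safety under $\tilde P$ therefore implies that, under $P_0$, no unit in $D$ is ever treated with probability at least $1-\alpha$.

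Suppose that $T\delta\ge C_0$ for a sufficiently large constant $C_0$. With probability at least $(1+\alpha)/2$, at least a constant times $T\delta$ of the first $T$ units lie in $(b\delta/2,b\delta)\times\{1\}$. Under $P_0$, each has a CATE of at least $b\delta/2$. Both events occur together with probability at least $(1-\alpha)/2$, so $\mathcal R_T\ge c\,T\delta^2$ under $P_0$. If instead $T\delta<C_0$, then $T\delta^2$ is bounded and is absorbed by the bound of Step~2. Taking the larger of the two lower bounds completes the proof.
\end{proof}

\end{document}
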